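# A Gaussian reservoir with one input-controlled coupling and photon counting has a quadratic memory advantage

Claude

*Autonomous unpublished manuscript*

**Abstract.** The covariance matrix of $N$ bosonic modes has of order $N^2$ entries, and this count underlies the quadratic advantage attributed to Gaussian reservoir computers. We ask how many classical bits are needed to replace one run of such a reservoir. The answer depends on where the input enters. If it is injected as the state of an ancilla into a fixed linear network, $O(N\log^4N)$ bits, updated online, reproduce every final measurement. This holds for polynomially bounded run times and amplitudes and a fixed bounded encoding, provided that the alphabet is finite, the ancillas are uniformly mixed, or the inputs are i.i.d. If the input instead flips the sign of one beam splitter, a quadratic advantage appears. Two low-leakage delay loops, fed with squeezed vacuum and read once by interferometry, displacement and photon counting, find a heavy submatrix of their recent random input in bases chosen at readout. Any classical reservoir needs $\Omega(N^2)$ bits to do so with more than exponentially small probability, and that many suffice. The separation uses no complexity assumption and survives any constant loss at the source and the readout.

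## I. Introduction

A reservoir computer stores a time series in the state of a dynamical system that does not depend on the task. Only the readout is adapted to the task. Quantum systems are attractive as reservoirs because they have many more observables than constituents [1].

Nokkala et al. [2] showed that linear oscillator networks in Gaussian states form a universal class of reservoirs. They also found that encoding the input in field fluctuations, such as those of squeezed vacuum, makes the information processing capacity [3] grow quadratically with the number $N$ of oscillators. Photonic architectures and an experiment have followed [4,5]. That capacity, however, is computed from exact expectation values, which take many runs to estimate. It does not tell us whether one Gaussian reservoir does anything that a classical memory of about the same size cannot do.

Existing results do not settle this question. With Gaussian detection, or with classical light, it is enough to propagate one phase-space point [6,7]. Neither argument covers squeezed light followed by photon counting. Recent capacity bounds concern linear readouts [8], and a recent exact simulation with finite communication concerns Gaussian measurements [9].

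In the other direction, Anschuetz et al. [10] proved a quadratic memory separation for a continuous-variable sequence model, later raised to higher powers [11]. The quadratic result uses ideal Gottesman–Kitaev–Preskill states and infinitely precise modular measurements. It applies to locally Lipschitz classical models that never give an invalid output. Its authors suggested that other non-Gaussian measurements and finite precision should suffice. Bounded-error separations that are exponential in the number of qubits are also known [12–15], but they rely on general quantum states. The coherent-light implementation of Ref. [16] uses more optical modes than its classical competitor uses bits.

Here we give two complementary results. The first concerns the architecture of Ref. [2]. For a fixed bounded encoding and polynomially bounded parameters, one run can be replaced by nearly linear classical memory, whatever is measured at the end. We prove this for finite alphabets, for uniformly mixed ancillas and for i.i.d. inputs, which includes the encodings studied numerically in Ref. [2]. In these cases the quadratic capacity is not a quadratic saving of memory, even with non-Gaussian detection.

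The second result is that the saving does appear when the input is moved from the ancilla to a single coupling. We give an explicit passive reservoir, a photon-counting readout and an efficiently checkable task whose classical memory cost is $\Theta(N^2)$. To our knowledge, this is the first unconditional bounded-error separation that is superlinear in the number of modes and in which the quantum memory remains a Gaussian state of bounded energy per mode.

## II. Results

We define the resources being compared in Sect. II A and treat state encoding in Sect. II B. We then introduce the new reservoir (Sect. II C) and establish its advantage (Sect. II D). Complete proofs are in Methods.

### A. The model

A *Gaussian reservoir* consists of $N$ modes in a Gaussian state. At step $t$ it undergoes a Gaussian channel determined by the input $s_t$. It is run once and measured once.

In *state encoding* [2], the input determines only the state of a fresh one-mode Gaussian ancilla, whose covariance matrix we write as $\sigma(s_t)$. The reservoir quadratures obey

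$$
\mathbf x_t=\mathbf A\mathbf x_{t-1}+\mathbf B\mathbf x^{\rm anc}_t , \tag{1}
$$

where $\mathbf A$ and $\mathbf B$ are blocks of a fixed symplectic matrix. In *coupling encoding*, the ancillas are fixed and the symplectic matrix depends on the input. We normalize covariances so that the vacuum has covariance $I$. The uncertainty relation is then $\sigma+i\Omega\succeq0$, where $\Omega$ is the symplectic form, written $\omega$ for one mode.

A *classical reservoir with $M$ bits* is any machine that carries one of $2^M$ states from each step to the next. It may use the current time, randomness and unlimited computation. When a readout is requested, it produces an output from its state and the description of that readout. As usual in reservoir computing, its state does not depend on which readout will be requested.

### B. State encoding needs only nearly linear classical memory

Fix an encoding with $\sigma(s)\preceq\Lambda I$ for all $s$. Let $Q\ge\max(N,2)$ bound the number of steps, the norms $\|\mathbf B\|$ and $\|\mathbf A^j\|$ for $j\le Q$, the ancilla first moments, and the first and second moments of the initial state.

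**Simulation Theorem.** *Consider any reservoir of the form (1), and assume one of the following:*

* *(a) the matrix $\sigma(s)$ takes finitely many values;*
* *(b) there is a $g>0$ with $\sigma(s)+i\omega\succeq gI$ for all $s$;*
* *(c) the inputs are i.i.d. with a fixed distribution.*

*Then there is a classical reservoir with $O(N\log^4Q)$ bits whose memory specifies a Gaussian state at every step. Averaged over the machine's randomness, this state is within trace distance $1/Q$ of the true reservoir state. In cases (a) and (b) this holds for every input sequence. In case (c) it holds with probability at least $1-1/Q$ over the sequence. The implied constant depends only on the encoding and, in case (c), the input distribution.*

The machine therefore reproduces every measurement to total variation error $1/Q$. For $Q$ polynomial in $N$ it uses $O(N\log^4N)$ bits.

The machine cannot store the covariance matrix, which is too large. It splits the covariance into a physical part with a short description and a classical noise, of which it keeps a single sample. Splitting off classical noise is a known tool for simulating Gaussian boson sampling [17]. The difficulty here is that pure ancillas may leave no noise to split off. For finite alphabets we use the fact that two input histories with comparable matrices $\sigma+i\Omega$ can disagree only in directions where the reservoir already carries classical noise. Spectral sparsification shows that a small codebook contains a comparable history for every input.

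### C. A reservoir with one input-controlled coupling

Take two delay loops holding $n\ge2$ and $m=n+1$ pulses, so that $N=2n+1$. The pulses have annihilation operators $a_i$, $i\in\mathbb Z_n$, and $b_j$, $j\in\mathbb Z_m$. Step $t$ acts only on the pulses $i=t\bmod n$ and $j=t\bmod m$.

First, each of the two pulses is weakly mixed with a fresh ancilla:

$$
a_i\to\sqrt{1-\tfrac1n}\,a_i+\sqrt{\tfrac1n}\,e,\qquad b_j\to\sqrt{1-\tfrac1n}\,b_j+\sqrt{\tfrac1n}\,f. \tag{2}
$$

The ancillas are oppositely squeezed vacua, with $\langle e^2\rangle=-\langle f^2\rangle=\sinh r\cosh r$. Next, the pulses meet on a beam splitter whose sign is the input $s_t\in\{\pm1\}$:

$$
\begin{pmatrix}a_i\\ b_j\end{pmatrix}\to\begin{pmatrix}\cos\phi&-s_t\sin\phi\\ s_t\sin\phi&\cos\phi\end{pmatrix}\begin{pmatrix}a_i\\ b_j\end{pmatrix},\qquad \sin\phi=\frac1{2\sqrt n}. \tag{3}
$$

Initially each pulse is in the state of its loop's ancilla. The dynamics is time independent when pulses are labeled by their position in the loop.

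In any $m$ consecutive steps, every pulse undergoes (2) before its first use in (3). The linear map on the reservoir operators over these steps therefore has norm at most $\sqrt{1-1/n}$. This gives the echo state and fading memory properties for all input sequences.

Write $c=(a,b)$. All couplings are real and passive, so at every time

$$
\langle c_u^\dagger c_v\rangle=\delta_{uv}\sinh^2r,\qquad \langle c_uc_v\rangle=Z_{uv}\sinh r\cosh r, \tag{4}
$$

with $Z$ real symmetric and $\|Z\|\le1$.

Since $n$ and $m$ are coprime, each pair $(i,j)$ meets exactly once in any $T=nm$ consecutive steps. At a time $t\ge T$, let $S_{ij}$ be the input at the last meeting of that pair. Thus $S$ is the window of the last $T$ inputs, arranged as an $n\times m$ matrix. The off-diagonal block $Z^{ab}$ of $Z$ records this window. We write $\langle X,Y\rangle=\operatorname{tr}X^\top Y$.

**Lemma 1.** *For independent uniform inputs and $t\ge T$, we have $\langle S,Z^{ab}\rangle\ge n^{3/2}/16$ with probability $1-O(1/n)$.*

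### D. Quadratic advantage with photon counting

A task is specified by two orthogonal matrices $U\in O(n)$ and $V\in O(m)$. Put $W=USV^\top$.

**Heavy submatrix task with parameters $(k,\theta)$.** Output vectors $x,y$ of nonnegative integers such that

$$
|x|^2\le k,\qquad |y|^2\le k,\qquad x^\top Wy\ge\theta . \tag{5}
$$

Here $|\cdot|$ is the Euclidean norm. In words, one must select a few rows and columns of the transformed input window, with repetitions allowed, whose entries have a large sum. This is a variant of the large average submatrix problem [18]. An answer can be checked with $O(N^2)$ arithmetic operations.

The quantum readout sends the two loops through the interferometers $U$ and $V$. We allow uniform loss with transmission $\eta\in(0,1]$. Every mode is then displaced by $\sqrt\nu$, where $\nu=\eta\sinh^2r$, and its photons are counted. The two lists of counts are the answer $(x,y)$. Loss at the source or in the detectors can be absorbed into $\eta$, in the latter case by rescaling the displacement. The use of photon counts to select dense substructures goes back to Arrazola and Bromley [19].

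**Separation Theorem.** *There are absolute constants $c,C>0$ with the following property. Let $\eta\in(0,1]$, and let the integer $k\le n$ satisfy*

$$
k\ge \frac{C\ln n}{\eta},\qquad \sqrt{\frac kn}\,\ln\frac{6n}k\le c\sqrt\eta . \tag{6}
$$

*Set $\theta=\sqrt\eta\,k^{3/2}/500$. Let the inputs be independent and uniform, and let $t\ge T$.*

1. *Choose $r$ so that $\nu=k/(10n)$. For every $U,V$, one run of the reservoir (2)–(3) solves (5) with probability at least $1-C/(\eta k)$.*

2. *If $U,V$ are independent and Haar distributed, every classical reservoir with*
$$
M\le \frac{c\,\eta\, n^2}{\ln(6n/k)} \tag{7}
$$
*bits solves (5) with probability at most $Ce^{-c\eta k}$.*

3. *There is a fixed list of $L=\lceil n^2/(k\ln(6n/k))\rceil$ pairs $(U,V)$ such that every classical reservoir obeying (7), even one built for this list, solves a uniformly chosen member with probability at most $1/10+Ce^{-cn}$.*

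For any fixed $\eta$, take $k=\lfloor pn\rfloor$ with a small constant $p=p(\eta)$. The squeezing is then bounded, and the quantum reservoir fails with probability $O(1/N)$. A classical reservoir needs $\Omega(N^2)$ bits to succeed with more than exponentially small probability. Storing the $T$ input bits is enough to solve every solvable instance, so the classical cost is $\Theta(N^2)$.

In this regime the list in part 3 has only $O(N)$ members. It can even be arranged as a public schedule, so that the classical machine lacks only the time at which it will be read (Methods E).

At the other end of the range (6), still for fixed $\eta$, the reservoir holds $O(\log N)$ photons on average and the classical cost is $\Omega(N^2/\log N)$.

The quantum signal is the interference between the displacement and the pair amplitudes $\langle a_ib_j\rangle$. For squeezed light the matrix of these amplitudes has norm of order $\sqrt{\eta\nu}$, whereas classical light of the same intensity allows at most $\nu$. For the classical bound, we use the fact that a classical memory can be read many times. One successful memory state would answer $L$ tasks at once. Sparse answers in independent random bases cannot be mostly repetitions of each other, so together they reveal too much about $S$.

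## III. Discussion

A quadratic advantage of Gaussian reservoirs survives as a statement about single runs and arbitrary classical competitors. The count of covariance entries does not predict when it occurs. Both architectures studied here have of order $N^2$ such entries, yet their classical costs differ by almost a factor $N$.

The exponent two is the largest possible for polynomially bounded parameters. Any such Gaussian reservoir can be followed by storing its first and second moments with $O(\log N)$ bits per entry. Each ingredient of our construction also has a role. With classical ancillas or Gaussian detection, one phase-space point suffices [6,7]. If the binary input is moved back to the ancillas, the Simulation Theorem applies.

The results have several limits.

* The separation is asymptotic, and its constants are not optimized. The loops leak a fraction $1/n$ per round trip, and dark counts and phase noise are not modeled.
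* The task has many valid answers. We prove no separation for predicting a single scalar.
* The readout is single and destructive. Continuous monitoring is not covered.
* The Simulation Theorem bounds memory only, not computing time. Its constant is not uniform over encodings that change with $N$. It also leaves open continuous families of pure ancillas driven by correlated inputs.

Experiments that encode data in the pump of a parametric process [5] already let the input act on the Hamiltonian. Our results suggest placing such an input-dependent element inside a long-lived optical memory and reading it with photon counters.

## IV. Methods

Throughout, $c$ and $C$ denote positive constants that may change from line to line. The norms $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$ are the operator, Frobenius and trace norms.

### A. Results used from the literature

Besides the inequalities of Hoeffding and Efron–Stein, we use four facts.

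**(F1) Sparsification [20,21].** Let $X$ be a sum of positive semidefinite $d\times d$ matrices $X_j$, and let $0<\delta<1$. There are weights $\lambda_j\ge0$, only $O(d/\delta^2)$ of them nonzero, with $X\preceq\sum_j\lambda_jX_j\preceq(1+\delta)X$. The Hermitian case follows from the real one by doubling $d$.

**(F2) Matrix Bernstein inequality [22].** Let $X_j$ be independent centered symmetric $d\times d$ matrices with $\|X_j\|\le R$ and $\|\sum_j\mathbb EX_j^2\|\le v$. Then $\Pr(\|\sum_jX_j\|\ge g)\le2d\exp[-g^2/(2v+2Rg/3)]$.

**(F3) Concentration on products of spheres [23].** Consider a matrix with independent columns, each uniform on a centered sphere of radius at most one in dimension at least $n$. A function that is 1-Lipschitz in the Frobenius norm exceeds its median by more than $\tau$ with probability at most $2e^{-cn\tau^2}$.

**(F4) Norms of random matrices [24].** A matrix as in (F3), with $n$ or $n+1$ rows and $L\ge n$ columns, has expected norm at most $C\sqrt{L/n}$. A uniform $n\times(n+1)$ sign matrix $S$ satisfies $\mathbb E\|S\|^2\le Cn$, and $\|S\|\le C\sqrt n$ except with probability $2e^{-n}$.

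### B. Proof of the Simulation Theorem

Put $K_j=\mathbf A^{t-j}\mathbf B$, and let $\sigma_0$ be the initial covariance. Equation (1) and the preservation of commutators give

$$
\sigma_t=\mathbf A^t\sigma_0(\mathbf A^t)^\top+\sum_{j\le t}K_j\sigma(s_j)K_j^\top,\qquad
\Omega=\mathbf A^t\Omega(\mathbf A^t)^\top+\sum_{j\le t}K_j\omega K_j^\top . \tag{8}
$$

The machine keeps a description of a physical covariance $\sigma'$ and a random vector $\xi\in\mathbb R^{2N}$. It specifies the Gaussian state with covariance $\sigma'$ and mean $\xi$. The vector follows the recursion for the first moments and receives additional independent centered Gaussian kicks. Given the input, $\sigma'$ and the covariances of the kicks are deterministic. The averaged state is therefore Gaussian, with the correct mean and with covariance $\sigma'+\operatorname{Cov}\xi$.

**Finite precision.** A displacement by $v$ moves a state of covariance $\sigma'$ by at most $C|v|\|\sigma'\|^{1/2}$ in trace distance, since this quantity bounds the standard deviation of its generator. All moments and propagators below are polynomially bounded in $Q$. We may thus round $\xi$ at each step to a grid of spacing $Q^{-C}$ and truncate it at $Q^C$. By Chebyshev's inequality and a large enough choice of $C$, the total error is below $1/(2Q)$. This takes $O(N\log Q)$ bits, and from now on we treat $\xi$ as exact.

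**Distinct ancilla covariances.** If $\sigma_a\ne\sigma_b$ are one-mode covariances, then

$$
(\sigma_a+i\omega)+(\sigma_b+i\omega)\succ0. \tag{9}
$$

Otherwise both terms annihilate some $v\neq0$. Since $v^\dagger i\omega v=-v^\dagger\sigma_av\ne0$, the vectors $v$ and $\bar v$ are linearly independent. The real matrix $\sigma_a-\sigma_b$ annihilates both, which is a contradiction.

**Lemma 2.** *Let $X_1,\dots,X_q$ be positive semidefinite $d\times d$ matrices, let $0<\epsilon\le1$, and write $X_J=\sum_{j\in J}X_j$. The subsets $J$ can be divided into $\exp O(d\epsilon^{-2}\log(2q/\epsilon))$ classes so that $\pm(X_J-X_{J'})\preceq\epsilon X_{J'}$ whenever $J$ and $J'$ are in the same class.*

*Proof.* Put $\delta=\epsilon/4$. Discard from $J$ all $j$ with $X_j\preceq(\delta/q)X_J$. This removes at most $\delta X_J$. Apply (F1) to the remaining terms. Since $\lambda_jX_j\preceq2X_J$ and $j$ was not discarded, we have $\lambda_j<2q/\delta$. Round the weights up to multiples of $\delta$. The weighted sum now lies between $(1-\delta)X_J$ and $(1+2\delta)X_J$.

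Classify $J$ by its rounded weight vector. There are at most $(Cq^2/\delta^2)^{O(d/\delta^2)}$ such vectors. As $(1+2\delta)/(1-\delta)\le1+\epsilon$, two sums in one class dominate each other up to a factor $1+\epsilon$. This implies the claim. ∎

**Case (a): a codebook.** Label the distinct ancilla covariances by letters $a$. By (9), there is a $g\in(0,1]$ with $\sigma_a+\sigma_b+2i\omega\succeq gI$ for all $a\neq b$. Note that $\Lambda\ge1$. For a word $w$ on a block of at most $Q$ times, define

$$
\Sigma(w)=\sum_jK_j\sigma_{w_j}K_j^\top,\qquad \Gamma(w)=\sum_jK_j(\sigma_{w_j}+i\omega)K_j^\top\succeq0 .
$$

**Lemma 3.** *Let $0<\kappa\le1$ and $\epsilon=g\kappa/(6\Lambda)$. There is a codebook of $\exp O(N\kappa^{-2}\log(Q/\kappa))$ words $w'$, each with a set of times $J(w')$, with the following property. Put $P(w')=\sum_{j\in J(w')}K_jK_j^\top$. Every word $w$ has a codeword $w'$ such that*

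$$
\pm\big(\Sigma(w)-\Sigma(w')\big)\preceq2\epsilon\Lambda P(w')\preceq\kappa\,\Gamma(w'). \tag{10}
$$

*Proof.* Regard a word as the set of pairs $(j,w_j)$. Apply Lemma 2 with accuracy 1 to the matrices $K_j(\sigma_a+i\omega)K_j^\top$, and choose a word $\hat w$ in each class that contains one. For $w$ in the class of $\hat w$, let $J(w)=\{j:w_j\ne\hat w_j\}$, and define $P(w)$ as above. The choice of $g$ gives

$$
gP(w)\preceq\Gamma(w)+\Gamma(\hat w)\preceq3\Gamma(w). \tag{11}
$$

Now subdivide this class. Apply Lemma 2 with accuracy $\epsilon$ to the matrices

$$
K_j\sigma_aK_j^\top\oplus K_j\sigma_{\hat w_j}K_j^\top,
$$

representing $w$ by the pairs $(j,w_j)$ with $j\in J(w)$. Choose a codeword $w'$ in each subclass.

The difference between the two diagonal blocks of the sum representing $w$ is $\Sigma(w)-\Sigma(\hat w)$. Hence, for $w$ in the subclass of $w'$,

$$
\pm\big(\Sigma(w)-\Sigma(w')\big)\preceq\epsilon\sum_{j\in J(w')}K_j(\sigma_{w'_j}+\sigma_{\hat w_j})K_j^\top\preceq2\epsilon\Lambda P(w').
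$$

The second inequality in (10) is (11) applied to $w'$. ∎

**Case (a): online updating.** We use the merge-and-reduce scheme [25]. Put $\kappa=1/(4\lceil\log_2Q\rceil)$. Divide the past into dyadic blocks according to the binary expansion of the time. For a block of length $2^\ell$, the machine stores a word $w$ and integers $\lambda_j\in\{0,\dots,\ell\}$ such that

$$
D:=2\epsilon\Lambda(1+\kappa)^\ell\sum_j\lambda_jK_jK_j^\top\preceq\ell\kappa(1+\kappa)^{3\ell}\,\Gamma(w). \tag{12}
$$

Advancing the time multiplies every $K_j$ by $\mathbf A$ and preserves (12). A block of length one stores the true letter and has $D=0$. The stored covariance is

$$
\sigma'=\mathbf A^t\sigma_0(\mathbf A^t)^\top+\sum_{\text{blocks}}\big(\Sigma(w)-D\big).
$$

The coefficient on the right of (12) is at most $e^{3/4}/4<1$. By (8), $\sigma'+i\Omega\succeq\sum_{\text{blocks}}(\Gamma(w)-D)\succeq0$, so $\sigma'$ is physical.

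Suppose that two blocks of length $2^{\ell-1}$ must be merged. Let $w$ be the concatenation of their words, and let $D_1,D_2$ be their matrices. Replace $w$ by its codeword $w'$ from Lemma 3, using the current $K_j$, and put

$$
\tilde D=D_1+D_2+2\epsilon\Lambda(1+\kappa)^{\ell-1}P(w').
$$

By (10), $\Gamma(w)=\Gamma(w')+\Sigma(w)-\Sigma(w')\preceq(1+\kappa)\Gamma(w')$. Together with (12) for the two halves, this gives

$$
\tilde D\preceq\ell\kappa(1+\kappa)^{3\ell-2}\,\Gamma(w').
$$

Apart from the prefactor $2\epsilon\Lambda(1+\kappa)^{\ell-1}$, the weights in $\tilde D$ belong to $\{0,\dots,\ell\}$. Apply Lemma 2 with accuracy $\kappa$ to a list containing $\ell$ copies of each $K_jK_j^\top$. Replace the weights by a fixed representative of their class, and multiply the prefactor by $1+\kappa$. The resulting $D$ satisfies $\tilde D\preceq D\preceq(1+\kappa)^2\tilde D$, so (12) holds for the merged block.

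The merge lowers $\sigma'$ by

$$
\big[\Sigma(w)-\Sigma(w')+2\epsilon\Lambda(1+\kappa)^{\ell-1}P(w')\big]+\big[D-\tilde D\big].
$$

This matrix is real and positive semidefinite, and it is computable from the stored data. The machine gives $\xi$ a kick with this covariance. Thus $\sigma'+\operatorname{Cov}\xi=\sigma_t$ at all times.

The codebooks depend only on the network, the encoding and the block. Each block is therefore stored as two indices of $O(N\log^3Q)$ bits, and there are $O(\log Q)$ blocks. This proves case (a). The argument also allows several one-mode ancillas per step, with $j$ running over ancillas and $Q$ bounding their total number.

**Case (b).** Round $\sigma(s)-\frac g2I$ to a fixed finite grid of symmetric matrices, with error at most $g/4$ in norm. The rounded matrix is physical and is dominated by $\sigma(s)$. Feed it to the machine of case (a), and supply the difference as a kick through $\mathbf B$.

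**Case (c).** If $\sigma(s)$ is almost surely constant, use case (a). Otherwise, averaging (9) over two independent inputs gives $\mathbb E\sigma(s)+i\omega\succeq gI$ for some $g>0$.

Let $\delta=Q^{-C}$. Round each $\sigma(s)$ to a matrix $\tilde\sigma(s)$ described by $O(\log Q)$ bits, with $0\preceq\tilde\sigma(s)-\sigma(s)\preceq\delta I$. The matrix $\sigma_*=\mathbb E\tilde\sigma(s)-gI$ is physical. The machine stores $\tilde\sigma(s_j)$ for the times $j$ in a buffer. It defines $\sigma'$ by (8), using these matrices for buffered times and $\sigma_*$ for all others.

At each step, add the new time to the buffer, and let $J$ initially be the whole buffer. Put $P_J=\delta I+\sum_{j\in J}K_jK_j^\top$. While some $j\in J$ has $\|P_J^{-1/2}K_j\|^2>\tau$, remove the first such $j$ from $J$. The removed times form the new buffer.

Each removal multiplies $\det P_J$ by at most $1-\tau$, as in online row sampling [26]. The determinant lies between $\delta^{2N}$ and $Q^{CN}$. The new buffer therefore has $O(N\tau^{-1}\log Q)$ elements.

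The remaining set $J$ does not depend on the inputs. Apply (F2) to the matrices

$$
P_J^{-1/2}K_j\big(\tilde\sigma(s_j)-\mathbb E\tilde\sigma\big)K_j^\top P_J^{-1/2},\qquad j\in J,
$$

for which $R$ and $v$ are $O(\tau)$. With $\tau=c/\log Q$, their sum has norm at most $g$ except with probability $Q^{-2}$. When it does,

$$
\sum_{j\in J}K_j\big(\tilde\sigma(s_j)-\sigma_*\big)K_j^\top+g\delta I\succeq0 .
$$

The machine applies a kick with this covariance and forgets the inputs in $J$.

With probability at least $1-1/Q$ this works at every step. The averaged state is then the true state subjected to an extra random displacement, whose covariance is at most $\delta$ times a fixed power of $Q$. Our choice of $\delta$ makes its effect smaller than $1/(2Q)$. The buffer takes $O(N\log^3Q)$ bits. ∎

### C. Proof of Lemma 1

Write $G=\langle S,Z^{ab}\rangle$. We first bound its mean.

For a pulse $u$, let $d_u=1-\mathbb EZ_{uu}$ in the first loop and $d_u=1+\mathbb EZ_{uu}$ in the second. Initially $d_u=0$. Operation (2) multiplies $d_u$ by $1-1/n$. Operation (3), averaged over its fresh sign, increases $d_u$ by at most $2\sin^2\phi=1/(2n)$. By induction, $d_u\le1/2$ after every operation.

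When $a_i$ and $b_j$ meet, (3) maps

$$
Z_{a_ib_j}\to\cos(2\phi)\,Z_{a_ib_j}+s_t\sin\phi\cos\phi\,(Z_{a_ia_i}-Z_{b_jb_j}).
$$

Immediately after their last meeting, therefore, $\mathbb E[S_{ij}Z_{a_ib_j}]\ge\sin\phi\cos\phi\ge0.45/\sqrt n$.

Each later step that involves one of these two pulses multiplies this expectation by $\sqrt{1-1/n}\cos\phi$, because the other term contains a fresh sign and averages to zero. There are at most $2n$ such steps, and $(1-\frac1n)^n(1-\frac1{4n})^n\ge\frac3{16}$. Summing over $(i,j)$ gives $\mathbb EG\ge n^{3/2}/12$.

For the variance, flip the input at lag $\ell$. The two beam splitter matrices differ by $4\sin\phi$ in trace norm, so $Z$ changes at that step by at most $4/\sqrt n$ in trace norm. Later steps act on this difference by congruence with the contractions of Sect. II C. The flip also changes one entry of $S$ if $\ell<T$. Hence $G$ changes by at most

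$$
2\cdot\mathbf 1_{\ell<T}+\frac{4\|S\|}{\sqrt n}\Big(1-\frac1n\Big)^{\lfloor\ell/m\rfloor}.
$$

The Efron–Stein inequality and (F4) give $\operatorname{Var}G\le Cn^2$. Chebyshev's inequality completes the proof. ∎

### D. Proof of the Separation Theorem: the quantum reservoir

Fix $U$ and $V$. Each $W_{ij}$ is a combination of independent signs with a unit coefficient vector. By Hoeffding's inequality, (F4) and Lemma 1, the input satisfies

$$
G\ge n^{3/2}/16,\qquad\|W\|\le C\sqrt n,\qquad\max_{ij}|W_{ij}|\le C\sqrt{\ln n} \tag{13}
$$

except with probability $O(1/n)$. Fix such an input. The remaining randomness is that of the measurement.

Let $c=(a,b)$ now denote the modes after the interferometers and the loss, but before the displacement. By (4),

$$
\langle c_u^\dagger c_v\rangle=\nu\delta_{uv},\qquad\langle c_uc_v\rangle=\mu Z'_{uv},\qquad\|Z'\|\le1,
$$

where $\mu=\sqrt{\nu(\eta+\nu)}$. By (6), $\nu$ is small, and so $\eta\nu\le\mu^2\le2\nu$. The off-diagonal block of $Z'$ is $H=UZ^{ab}V^\top$. Its rows and columns have norm at most one, and $\langle W,H\rangle=G$. With $\tilde c_u=c_u+\sqrt\nu$, the counts $z=(x,y)$ are the commuting observables $z_u=\tilde c_u^\dagger\tilde c_u$, each of mean $2\nu$.

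**Mean score.** Let $F=x^\top Wy$. Wick's theorem gives $\mathbb E[x_iy_j]=4\nu^2+2\nu\mu H_{ij}+\mu^2H_{ij}^2$, so

$$
\mathbb EF=4\nu^2\sum_{ij}W_{ij}+2\nu\mu G+\mu^2\sum_{ij}W_{ij}H_{ij}^2 .
$$

By (13), the middle term is at least $\sqrt\eta\,(k/10)^{3/2}/8\ge\sqrt\eta\,k^{3/2}/253$. The other two terms are at most $Ck^{3/2}\sqrt{k/n}$ and $Ck\sqrt{\ln n}$ in absolute value. Condition (6) therefore gives

$$
\mathbb EF\ge\sqrt\eta\,k^{3/2}/300 . \tag{14}
$$

**A variance inequality.** Let $\nabla_u^+$ and $\nabla_u^-$ be the forward and backward differences in $z_u$.

**Lemma 4.** *For every real polynomial $f$,*

$$
\operatorname{Var}f(z)\le4\sum_u\mathbb E\big[z_u(\nabla^-_uf)^2+\nu(z_u+1)(\nabla^+_uf)^2\big].
$$

*Proof.* Purify the state to the vacuum $\psi$ of some modes $d_l$. Then $c_u=c_u^-+c_u^+$, with $c_u^-=\sum_l\alpha_{ul}d_l$ and $c_u^+=\sum_l\beta_{ul}d_l^\dagger$. The second moments give $\alpha\alpha^\dagger=(1+\nu)I$ and $\beta\beta^\dagger=\nu I$. Since $1-|\psi\rangle\langle\psi|\le\sum_ld_l^\dagger d_l$,

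$$
\operatorname{Var}f\le\sum_l\|[d_l,f]\psi\|^2 .
$$

We have $[d_l,f]=\sum_u(\bar\alpha_{ul}[c_u,f]-\beta_{ul}[c_u^\dagger,f])$, because both sides are derivations that agree on the $c_u$ and $c_u^\dagger$. It follows that

$$
\operatorname{Var}f\le2(1+\nu)\sum_u\|[c_u,f]\psi\|^2+2\nu\sum_u\|[c_u^\dagger,f]\psi\|^2 .
$$

Finally, $[c_u,f]=\tilde c_u\nabla_u^-f$ and $[c_u^\dagger,f]=-\tilde c_u^\dagger\nabla_u^+f$. ∎

**Variance of the score.** Put $Y_i=(Wy)_i$. Lemma 4 gives $\operatorname{Var}Y_i\le C\nu\sum_jW_{ij}^2$. Since $\|W\|_F^2=T$,

$$
\sum_i\mathbb EY_i^2\le4\nu^2m\|W\|^2+C\nu T\le C\nu n^2. \tag{15}
$$

Now apply Lemma 4 to $F$. The first loop contributes at most $8\sum_i\mathbb E[(x_i+\nu)Y_i^2]$. To bound $\mathbb E[x_iY_i^2]=\|\tilde a_iY_i\psi\|^2$, split $\tilde a_i=(\sqrt\nu+a_i^+)+a_i^-$. The vector $Y_i\psi$ contains at most two $d$-quanta, so

$$
\|(\sqrt\nu+a_i^+)Y_i\psi\|\le(1+\sqrt3)\sqrt\nu\,\|Y_i\psi\| .
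$$

Moreover, $[a_i^-,b_j]=\langle a_ib_j\rangle=\mu H_{ij}$ and $[a_i^-,b_j^\dagger]=\langle a_ib_j^\dagger\rangle=0$. Thus $a_i^-Y_i\psi=\mu\sum_jW_{ij}H_{ij}\tilde b_j^\dagger\psi$, and

$$
\sum_i\|a_i^-Y_i\psi\|^2=\mu^2\sum_i\Big[\nu\Big(\sum_jW_{ij}H_{ij}\Big)^2+(1+\nu)\sum_jW_{ij}^2H_{ij}^2\Big]\le C(\nu^2n^2+\nu n\ln n).
$$

With (15) and $k\ge\ln n$, the first loop contributes $O(k^2)$. The second loop is treated in the same way, so $\operatorname{Var}F\le Ck^2$. By (14) and Chebyshev's inequality, $\Pr(F<\theta)\le C/(\eta k)$.

**Size of the answer.** Wick's theorem gives

$$
\mathbb E[z_u(z_u-1)]=7\nu^2+2\nu\mu Z'_{uu}+\mu^2(Z'_{uu})^2\le3\nu
$$

for small $\nu$. It also bounds the third factorial moment by $C\nu^{3/2}$. Hence $\mathbb Ez_u^2\le5\nu$ and $\mathbb Ez_u^3\le C\nu$.

Both $|x|^2$ and $|y|^2$ therefore have mean at most $5\nu m\le3k/4$. By Lemma 4, their variances are at most $Ck$. Each exceeds $k$ with probability $O(1/k)$. This proves part 1. ∎

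### E. Proof of the Separation Theorem: classical reservoirs

Put $h=k\ln(6n/k)$, so that $L=\lceil n^2/h\rceil$. Condition (6) gives $h\le c\sqrt{\eta nk}\le n$. Hence $L\ge n$ and $Lh\le2n^2$.

Call $x$ or $y$ *admissible* if its entries are nonnegative integers and its squared norm is at most $k$. The entries then sum to at most $k$. There are at most $\binom{m+k}{k}\le e^h$ admissible vectors of either kind, including zero.

**Lemma 5.** *Let $(U_l,V_l)$, $l=1,\dots,L$, be independent Haar pairs. With probability at least $1-6e^{-Lh}$, the following holds for all admissible $x_1,y_1,\dots,x_L,y_L$ simultaneously. The matrix*

$$
R=\sum_l(U_l^\top x_l)(V_l^\top y_l)^\top
$$

*can be written as $R_1+R_2$, with $\|R_1\|_1\le CkLh/n$ and $\|R_2\|_F\le Ck\sqrt L$.*

*Proof.* Fix the vectors. Write $R=k\,\mathcal U\mathcal V^\top$, where $\mathcal U$ and $\mathcal V$ have columns $U_l^\top x_l/\sqrt k$ and $V_l^\top y_l/\sqrt k$. These are independent matrices of the kind in (F3).

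By (F4) and Markov's inequality, there is a $\rho=C\sqrt{L/n}$ such that each has norm at most $\rho$ with probability greater than $1/2$. The Frobenius distance to the operator norm ball of radius $\rho$ is thus a 1-Lipschitz function with median zero.

Choose $\tau=C\sqrt{Lh/n}$ so that the bound in (F3) is $2e^{-3Lh}$. Truncate the singular values at $\rho$. Except with probability $4e^{-3Lh}$, this gives

$$
\mathcal U=\mathcal U_1+\mathcal U_2,\quad\mathcal V=\mathcal V_1+\mathcal V_2,\qquad\|\mathcal U_1\|_F,\|\mathcal V_1\|_F\le\tau,\quad\|\mathcal U_2\|,\|\mathcal V_2\|\le\rho .
$$

Condition on $\mathcal V$. The function $\mathcal U\mapsto\|\mathcal U\mathcal V_2^\top\|_F$ is $\rho$-Lipschitz. The columns of $\mathcal U$ are independent and centered, so its mean square is at most $\|\mathcal V_2\|_F^2\le L$. By (F3), it is at most $\sqrt{2L}+\rho\tau$ except with probability $2e^{-3Lh}$.

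Set

$$
R_1=k\,\mathcal U_1\mathcal V_1^\top,\qquad R_2=k\,(\mathcal U\mathcal V_2^\top+\mathcal U_2\mathcal V_1^\top).
$$

Then $\|R_1\|_1\le k\tau^2$ and $\|R_2\|_F\le k(\sqrt{2L}+2\rho\tau)$. Since $Lh\le2n^2$, we have $\rho\tau\le C\sqrt L$. A union bound over the at most $e^{2Lh}$ choices of vectors finishes the proof. ∎

Call a list *good* if it has the property in Lemma 5.

Consider a classical reservoir obeying (7). Fix its randomness and all inputs outside the window $S$. It suffices to prove our bounds for each such choice. The memory is now a function of $S$ with at most $2^M$ values, and the answer is a function of the memory and the task.

**Many tasks from one memory state.** Fix a good list. Let $\mathcal E$ be the event that $\|S\|\le C\sqrt n$, with $C$ from (F4), and that at least $L/10$ tasks of the list receive admissible answers of score at least $\theta/2$.

On $\mathcal E$, form $R$ from these answers, using zero vectors for the other tasks. Then $\langle S,R\rangle\ge L\theta/20$. If the constant in (6) is small enough,

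$$
\langle S,R_1\rangle\le\|S\|\,\|R_1\|_1\le CLk^{3/2}\frac h{\sqrt{nk}}\le\frac{L\theta}{40}.
$$

Thus $\langle S,R_2\rangle\ge L\theta/40$.

The matrix $R_2$ is determined by the memory state and a subset of the list, so it belongs to a fixed family of at most $2^{M+L}$ matrices. For each member, Hoeffding's inequality gives

$$
\Pr\Big(\langle S,R_2\rangle\ge\frac{L\theta}{40}\Big)\le\exp\Big(-\frac{(L\theta/40)^2}{2C^2k^2L}\Big)=e^{-c_1\eta kL},
$$

with an absolute constant $c_1>0$. Conditions (6) and (7), with suitable constants, give $(M+L)\ln2\le c_1\eta kL/2$. Hence

$$
\Pr(\mathcal E)\le e^{-c_1\eta kL/2}. \tag{16}
$$

**Part 3.** Good lists exist by Lemma 5. By (16) and (F4), the machine solves fewer than a tenth of the tasks on a good list, except with probability $Ce^{-cn}$.

**Part 2.** Let $q(S)$ be the success probability on a Haar task, set to zero when $\|S\|>C\sqrt n$. Draw $L$ independent Haar tasks. Jensen's inequality, Lemma 5 and (16) give

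$$
(\mathbb E\,q)^L\le\mathbb E\,q^L\le6e^{-Lh}+e^{-c_1\eta kL/2}.
$$

Since $h\ge k$, we obtain $\mathbb E\,q\le Ce^{-c\eta k}$. Adding the exceptional probability $2e^{-n}$ from (F4) proves the claim. ∎

**A public schedule.** Let $\eta$ be fixed and $k=\lfloor pn\rfloor$, so that $L=O(n)$. Assign the $l$th task of a good list to time $t+l$, and read the machine once, at a uniformly chosen $l$.

Fix also the $L$ inputs after time $t$. All possible answers are then functions of the memory at time $t$. The window at time $t+l$ differs from $S$ in at most $\lceil L/n\rceil$ entries of each row and column. This changes the score of an admissible answer by at most $2k\lceil L/n\rceil$, which is less than $\theta/2$ for large $n$. Equation (16) therefore applies, and the success probability is again at most $1/10+Ce^{-cn}$.

## Data availability

No data were generated. All results are analytical.
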